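# The Graph Convolution Exponential and a Tight Depth Law for Gaussian Permutation Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much likelihood graph convolution exponentials can add to a normalizing flow on a complete graph. The data are $N$ planar points in random order, one from each of $N$ Gaussians of fixed variance on a square grid. The flow has $D$ layers. Of these, $L$ are norm-constrained graph convolution exponentials, and the rest are arbitrary node-wise maps with a fixed bi-Lipschitz constant of at least 4. For $L$ above a constant and $D$ above a constant multiple of $\log N$, we prove that the largest possible gain in expected log-likelihood over the best i.i.d. model is $\Theta(\min\{LD,N\})$ nats. Consequently, depth $\Theta(\sqrt N)$ is necessary and sufficient for a small fixed KL divergence per node. The impossibility result extends to Lipschitz generators that communicate through pooled statistics, however many parameters they have. The matching construction needs no auxiliary features, but places no bound on the size of the node-wise maps. With two pairwise message-passing couplings, its depth drops to $O(\log N)$.

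## 1 Introduction

Normalizing flows for sets and graphs are built from permutation equivariant layers, so that the density does not depend on the order of the nodes. Layers that treat each node separately are equivariant, but with a Gaussian base they only produce independent nodes. All dependence has to come from layers that mix nodes.

Hoogeboom et al. (2020) proposed the *graph convolution exponential* for this purpose. It is linear, equivariant and invertible, and its log-determinant is a trace. They tested it on complete graphs with the Mixture of Gaussians (MoG) benchmark of Liu et al. (2019), which they enlarged from 4 nodes to 9 and 16. The benefit of the layer grew with the number of nodes. This raises the question of how far the layer can take a flow when $N$ is large.

In this paper we answer that question up to constant factors, for a grid version of the benchmark and flows whose other layers are node-wise and uniformly bi-Lipschitz. One exponential exchanges only two numbers between the nodes, which suggests that order $N$ of them are needed. We show instead that each exponential is worth $\Theta(D)$ nats in a flow of depth $D\gtrsim\log N$, until the gain saturates at order $N$. Depth counts twice: it provides more exchanges, and it lets the nodes resolve more digits of each one.

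Below depth $\sqrt N$, such a flow is asymptotically no better per node than the i.i.d. model, which loses almost one nat per node when the components are well separated. At a sufficiently large multiple of $\sqrt N$, the loss falls below any prescribed constant. We also study flows that contain message passing. At fixed depth, and under regularity assumptions uniform in $N$, the exponentials in such a flow are worth only $O(N^{-1/2})$ nats per node.

These results concern representation. Exponentials and arithmetic are exact, and we make no claim about training.

## 2 Background

A configuration $X$ has rows $x_i=(u_i,v_i)\in\mathbb R^2$ and mean $\bar x$. We write $\|X\|=\max_i|x_i|$, and $|X|$ for the Euclidean norm. A flow $F$ with a standard Gaussian base defines the density $q(X)=\mathcal N(F(X);0,I)\,|\det \mathrm DF(X)|$. Logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $\sigma$ and $\Lambda$ below, unless stated otherwise.

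### 2.1 The Graph Convolution Exponential

On the complete graph, the linear layer of Hoogeboom et al. is $X\mapsto X\theta_0+\hat AX\theta_1$ with $\hat A=(\mathbf 1\mathbf 1^{\mathrm T}-I)/(N-1)$. The matrix $\hat A$ has eigenvalue $1$ on constant vectors and $-1/(N-1)$ on their complement. The exponential of the layer is therefore

$$x_i\mapsto (x_i-\bar x)A+\bar xB,\qquad A=e^{\theta_0-\theta_1/(N-1)},\quad B=e^{\theta_0+\theta_1}.\tag{1}$$

We impose the constraints they recommend, $\|\theta_0\|_2\le 1/(N-1)$ and $\|\theta_1\|_2\le1$. Then $A$, $B$ and their inverses have norm at most $e^2$.

Fix $\Lambda\ge4$. A *node-wise layer* applies the same bijection $f$ of $\mathbb R^2$ to every node, where $f$ and $f^{-1}$ are $\Lambda$-Lipschitz. Let $\mathcal F(L,D)$ be the set of flows with at most $D$ layers, of which at most $L$ are exponentials and the rest are node-wise.

### 2.2 Permutation Mixtures

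Let $N=n^2$, and let the *sites* $\mu_1,\dots,\mu_N$ be the points of $\{1,\dots,n\}^2$. Fix $\sigma>0$ and put $p_j=\mathcal N(\mu_j,\sigma^2I)$. Draw independent points $y_j\sim p_j$ and a uniform permutation $\pi$, and set $x_i=y_{\pi(i)}$. The density of $X$ and the marginal of a node are

$$p(X)=\frac1{N!}\sum_\pi\prod_i p_{\pi(i)}(x_i),\qquad \bar p=\frac1N\sum_jp_j .$$

The best i.i.d. model is $\bar p^{\otimes N}$. Write $\Gamma_N=\mathrm{KL}(p\,\|\,\bar p^{\otimes N})$ for its loss, and define

$$\operatorname{gain}(q)=\mathbb E_p\log\frac{q(X)}{\bar p^{\otimes N}(X)}=\Gamma_N-\mathrm{KL}(p\,\|\,q).$$

**Lemma 1**: We have $(1-\kappa(\sigma))N-\log(e\sqrt N)\le\Gamma_N\le N$, where $\kappa(\sigma)\to0$ as $\sigma\to0$. For every $\sigma$ there is $c_0\in(0,\frac12)$ such that $\Gamma_N\ge c_0N$ for all large $N$. *Proof: see Appendix A.*

## 3 The Likelihood Gain of Graph Convolution Exponentials

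Our main results concern the grid mixture $p$ and the class $\mathcal F(L,D)$.

**Theorem 1**: There is a constant $C$ such that, whenever $N\ge C$, $\;C\le L\le D$ and $D\ge C\log N$,

$$C^{-1}\min\{LD,N\}\;\le\;\sup_{F\in\mathcal F(L,D)}\operatorname{gain}(q)\;\le\;C\min\{LD,N\}.$$

**Theorem 2**: There is a constant $C$ with the following property. Let $0<\varepsilon<\frac12$ and $N\ge C$. Suppose that $C\le L\le D$, that $\min\{D,N\}\ge C\varepsilon^{-3}\log N$, and that $LD\ge CN\log(1/\varepsilon)$. Then some flow in $\mathcal F(L,D)$ has $\mathrm{KL}(p\,\|\,q)\le\varepsilon N$.

**Corollary 1**: For fixed $0<\varepsilon<c_0$, the least $D$ for which a flow in $\mathcal F(D,D)$ achieves $\mathrm{KL}(p\,\|\,q)\le\varepsilon N$ is $\Theta(\sqrt N)$. If $D=o(\sqrt N)$, every such flow has $\mathrm{KL}(p\,\|\,q)\ge\Gamma_N-o(N)$.

The proofs are completed in Section 4.4. We begin with the limit on the gain, which holds for a much larger class of models.

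### 3.1 The Limit of Pooling

A *pooling layer* of width $w$ and constant $\lambda\ge2$ is a map $x_i\mapsto f(x_i,h(X))$, with $h(X)\in\mathbb R^w$, such that

$$|h(X)-h(X')|_\infty\le\|X-X'\|,\qquad |f(x,h)-f(x',h')|\le\lambda\big(|x-x'|+|h-h'|_\infty\big).$$

It need not be invertible. A node-wise layer has width 0. By (1), an exponential has width 2 and constant 21. Lipschitz layers that condition on a Deep Sets embedding are also of this form.

**Theorem 3**: Let the sites be any $N$ points of the plane, with diameter $\Delta$, and put $\delta=(1+N\Delta/\sigma^2)^{-1}$. Let $U$ be a composition of $D$ pooling layers with constant $\lambda$ and total width $P$. If $U(Z)$ has density $q$ for standard Gaussian $Z$, then

$$\operatorname{gain}(q)\le 2+P\Big(2D\log(2\lambda)+\log\big(6\sqrt N/\delta\big)\Big).$$

*Proof.* We find a test that no i.i.d. model passes, and then cover $U$ by few i.i.d. models.

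**The test.** Put $\rho_j=p_j/\bar p$, so that $\sum_j\rho_j=N$, and let

$$\Psi(X)=\frac{p(X)}{\bar p^{\otimes N}(X)}=\frac1{N!}\sum_\pi\prod_i\rho_{\pi(i)}(x_i).$$

This function has three properties.

(a) For every probability measure $\nu$ on the plane, $\int\Psi\,d\nu^{\otimes N}=\prod_j\int\rho_j\,d\nu\le1$. This is the inequality of arithmetic and geometric means.

(b) $\Psi(X)\le\frac1{N!}\prod_i\sum_j\rho_j(x_i)=N^N/N!\le e^N$.

(c) $|\log\Psi(X)-\log\Psi(X')|\le N\Delta\sigma^{-2}\|X-X'\|$. Indeed, $\sigma^2\nabla\log\rho_j$ equals $\mu_j$ minus a convex combination of sites.

**The cover.** Let $h_l(Z)$ be the pooled vector in layer $l$ on input $Z$. Every layer is $2\lambda$-Lipschitz in $\|\cdot\|$. So if $\|Z\|\le2\sqrt N$, then

$$|h_l(Z)-h_l(0)|_\infty\le2\sqrt N(2\lambda)^D.$$

Round each coordinate of $h_l(Z)-h_l(0)$ towards zero, to a multiple of $\tau=\delta(2\lambda)^{-D}$. The rounded pooled vectors $(\hat h_1,\dots,\hat h_D)$ take at most

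$$M=\big(6\sqrt N(2\lambda)^{2D}/\delta\big)^P$$

values. Each value defines a map of a single node, $g=f_D(\cdot,\hat h_D)\circ\dots\circ f_1(\cdot,\hat h_1)$.

Using the rounded vectors in place of the true ones gives errors with $\mathrm{err}_l\le\lambda(\mathrm{err}_{l-1}+\tau)$. The final error is at most $2\lambda^D\tau\le\delta$. By (c), whenever $\|Z\|\le2\sqrt N$,

$$\Psi(U(Z))\le e\sum_g\Psi\big(g(z_1),\dots,g(z_N)\big).$$

Each summand has expectation at most 1 by (a). The remaining event has probability at most $Ne^{-2N}\le e^{-N}$, so by (b) it contributes at most 1. Hence $\mathbb E_q\Psi\le eM+1$. Jensen's inequality now gives

$$\operatorname{gain}(q)=\mathbb E_p\log\frac{q\Psi}{p}\le\log\mathbb E_q\Psi\le2+\log M.\qquad\square$$

Applying Theorem 3 to $U=F^{-1}$ shows that on the grid

$$\operatorname{gain}(q)\le 2+CL(D+\log N)\qquad\text{for all }F\in\mathcal F(L,D).\tag{2}$$

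## 4 Recoding Flows

We now construct flows that attain (2). The plane is divided into blocks, and each block into small cells. The nodes of a block learn its histogram of cell counts through exponentials. They then move to a compressed description of that histogram and erase what they learned. The compressed description needs fewer cells, so each cell can be given more mass under the base distribution.

**Theorem 4**: There are constants $\eta_0,C_1,C$ with the following property. Let $\eta\le\eta_0$ be the reciprocal of a positive integer, and put $\omega=\eta\log(1/\eta)$. Let $N\ge4$, and let $m$ be an integer with

$$C_1\eta^{-1}\sqrt{\log N}\le m\le n.\tag{3}$$

Put $G=\lfloor n/m\rfloor^2$. For every $1\le\ell\le G$ there is a flow in $\mathcal F\big(8\ell,\;C(\ell+m^2\log(1/\eta))\big)$ with

$$\operatorname{gain}(q)\ge\frac{\ell}{G}\big(\Gamma_N-C\omega N\big)-1.$$

Note that (3) forces $N$ to be large when $C_1$ is large.

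### 4.1 Arithmetic with Bounded Layers

A node is in *state* $(a,w)\in\mathbb Z^2$ if it lies in $(a,w)+[0,\frac12]^2$. Its offset within this square is its *residue*. Throughout, $\beta\ge\log N$.

**Lemma 2**: Each of the following is realized by $O(\beta)$ node-wise layers with $\Lambda=4$.

(i) An increasing map of one coordinate with difference quotients in $[e^{-\beta},e^\beta]$.

(ii) A shear that adds to one coordinate an $e^\beta$-Lipschitz function of the other.

(iii) A *lookup*: any injection from a set of states in $[0,e^\beta]^2$ to states in $[0,e^\beta]^2$, performed without changing residues.

*Proof.* (i) Call the map $\varphi$ and let $r=\lceil\beta\rceil$. For $0\le k\le r$ put $\varphi_k(u)=\frac kr\varphi(0)+\int_0^u(\varphi')^{k/r}$. Then $\varphi_0$ is the identity and $\varphi_r=\varphi$. Each $\varphi_{k+1}\circ\varphi_k^{-1}$ has derivative in $[1/e,e]$ almost everywhere.

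(ii) Scale the updated coordinate by $e^{-\beta}$, apply a shear by a 1-Lipschitz function, and scale back.

(iii) Write the injection as $(a,w)\mapsto(a',w')$ and let $M=\lfloor e^\beta\rfloor+1$. Perform the four updates

$$(a,w)\to(a+Mw,\,w)\to(a+Mw,\,w'+Ma')\to(a',\,w'+Ma')\to(a',w').$$

In each one, the integer that is added is determined by the other coordinate. In the third this uses injectivity. The added integers are $e^{O(\beta)}$ in size. They extend to $e^{O(\beta)}$-Lipschitz functions that are constant on every interval $[k,k+\frac12]$, so (ii) applies. $\square$

An exponential sends the same message to all nodes. The next lemma delivers a message to a chosen group only. Call the integers $1,\dots,GK$ *addresses*, and divide them into $G$ *runs* of $K$ consecutive integers.

**Lemma 3**: Let $\alpha$ assign an integer in $[-e^\beta,e^\beta]$ to each address, and choose $\ell$ runs. There is a flow with $4\ell$ exponentials and $O(\ell+\beta)$ layers that acts as follows whenever every node $i$ is in a state $(a_i,w_i)$ with $a_i$ an address and $|w_i|\le e^\beta$. If $a_i$ lies in a chosen run, the flow adds to $v_i$ the sum of $\alpha(a_j)$ over all nodes $j$ in that run. Nothing else changes.

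*Proof.* In (1), take $\theta_1=\frac{N-1}{N}\log2\cdot\operatorname{diag}(0,1)$ and $\theta_0=\theta_1/(N-1)$. These satisfy the norm constraints and give the layer $\mathsf E:v_i\mapsto v_i+\bar v$. Its inverse is also an admissible exponential.

Let $\mathsf V_\phi$ be the shear $v\mapsto v+\phi(u)$. Since $\mathsf E$ is linear and fixes $u$,

$$\mathsf T_\phi=\mathsf V_{-\phi}\,\mathsf E\,\mathsf V_\phi\,\mathsf E^{-1}\quad\text{acts as}\quad v_i\mapsto v_i+\bar\phi,\qquad\bar\phi=\frac1N\sum_j\phi(u_j).$$

First scale $v$ by $\tau=e^{-4\beta}/8$. For a chosen run $g$, define two functions:

- On $[a,a+\frac12]$ with $a$ in the run, $\phi_g=\tau N\alpha(a)$ and $\chi_g=1$.
- On $[a,a+\frac12]$ for every other integer $a$, both vanish.
- In between, both are linear.

Then $|\phi_g|\le\frac18$, $\phi_g$ is $\frac14$-Lipschitz, and $\chi_g$ is 2-Lipschitz. The gate

$$\mathsf M_g(u,v)=\big(u,\;v+\chi_g(u)\max\{-1,\min\{1,v\}\}\big)$$

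is 4-bi-Lipschitz. It multiplies $v$ by $1+\chi_g(u)$ when $|v|\le1$.

Apply $\mathsf M_g^{-1}$, $\mathsf T_{\phi_g}$, $\mathsf M_g$ and $\mathsf T_{-\phi_g}$ in this order. The choice of $\tau$ keeps $|v_i|\le1$ at the input of every gate, so the net effect is

$$v_i\mapsto v_i+(1+\chi_g(u_i))\bar\phi_g-\bar\phi_g=v_i+\chi_g(u_i)\bar\phi_g.$$

Here $\bar\phi_g$ is $\tau$ times the required sum. Do this for each chosen run, and then scale $v$ back. The two scalings cost $O(\beta)$ layers, and each run costs $O(1)$ layers, four of them exponentials. $\square$

The scalings are shared by all runs. This is why the depth is $\ell+\beta$ and not $\ell\beta$.

### 4.2 Blocks and Histograms

Split $\{1,\dots,n\}$ into $\lfloor n/m\rfloor$ intervals with lengths in $[m,2m)$. Cutting both axes at the half-integers between these intervals divides the plane into $G$ *blocks* $R_g$. The outer blocks are unbounded.

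Next divide $[\frac12-m,\,n+\frac12+m]$ into intervals of length $\eta$, and add the two remaining half-lines. Products of these intervals are *cells*. Each block is a union of at most $25m^2/\eta^2$ cells.

Let $S_s$ be the number of points in cell $s$, and let $S^g=(S_s)_{s\subset R_g}$ be the histogram of block $g$. With $H$ denoting entropy, define

$$e_s=\mathbb ES_s=N\bar p(s),\qquad b_g=\sum_{s\subset R_g}e_s,\qquad H_g=H(S^g),\qquad\gamma_g=b_g-H_g-\sum_{s\subset R_g}e_s\log e_s.$$

We take $C_1$ large enough that (3) implies $e^{-m^2/2\sigma^2}\le N^{-20}$ and $2e^{-\eta^2m^2/200}\le N^{-20}$. Under the assumptions of Theorem 4,

$$m^2/2\le b_g\le5m^2,\qquad e^{-Cm^2}\le e_s\le C\eta^2.\tag{4}$$

Appendix A proves (4) and the next two lemmas. The first says that the blocks account for almost all of $\Gamma_N$. The second compresses a block.

**Lemma 4**: $\sum_g\gamma_g\ge\Gamma_N-C\eta N$.

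**Lemma 5**: For each block there are an integer $K_g\le Cm^2/\eta^2$ and a set $\mathcal A_g$ of histograms, each with at most $10m^2$ points, such that:

(a) $\Pr(S^g\notin\mathcal A_g)\le N^{-18}$.

(b) $\log(K_g/b_g)\le H_g/b_g-1+C\omega$.

(c) The histograms $S\in\mathcal A_g$ can be assigned distinct subsets of $\{1,\dots,K_g\}$, where the subset of $S$ has as many elements as $S$ has occupied cells.

### 4.3 The Flow

*Proof of Theorem 4.* Call the $\ell$ blocks with the largest values of $\gamma_g$ *active*. Choose an integer $K$ with $m^2\le K\le Cm^2/\eta^2$ that bounds every $K_g$ and the number of cells in every block. Give the cells of block $g$ distinct addresses in run $g$.

**Encoding a histogram as a sum.** The number $M$ of histograms on $K$ positions with at most $10m^2$ points satisfies

$$M=\binom{K+10m^2}{10m^2}\le(C/\eta^2)^{10m^2}.$$

Draw $\alpha_1,\dots,\alpha_K$ independently and uniformly from $\{1,\dots,M^2\}$. Two distinct histograms have the same value of $\operatorname{code}(S)=\sum_k\alpha_kS_k$ with probability at most $M^{-2}$. There are fewer than $M^2$ pairs, so we can fix a choice for which the code is injective. We use this choice in every run. All codes and addresses are at most $e^\beta$, for some $\beta=Cm^2\log(1/\eta)$.

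**Good configurations.** The density $\bar p$ is a product of two copies of a one-dimensional density. Condition this density on a bounded interval of the partition, and let $\zeta\in[0,1]$ be the resulting distribution function. The *core* of the interval is the part where $N^{-10}\le\zeta\le1-N^{-10}$. A point in a bounded cell thus has two coordinates $(\zeta,\zeta')$, which are uniform on $[0,1]^2$ under $\bar p$ given the cell.

Call $X$ *good* if every coordinate of every node lies in a core, and $S^g\in\mathcal A_g$ for every active block. A union bound gives $\Pr(X\text{ is not good})\le5N^{-9}$.

**The five stages.** We describe the action of each stage on good configurations.

1. *Quantize.* Apply to each coordinate the increasing map that sends the core of the $k$-th interval to $k+\zeta/2$. Make it affine between cores, with slope 1 beyond the outermost ones. A lookup then puts each node in state $(a,0)$, where $a$ is the address of its cell. Its residue is $(\zeta,\zeta')/2$.

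2. *Write.* Apply Lemma 3 to the active runs. A node in an active block with histogram $S$ is now in state $(a,\operatorname{code}(S))$.

3. *Recode.* For $S\in\mathcal A_g$, map its occupied addresses in increasing order onto the subset given by Lemma 5(c), placed in run $g$. Denote this map by $a\mapsto a'$, and the resulting histogram by $S'$. Apply the lookup
$$(a,\operatorname{code}(S))\mapsto(a',\operatorname{code}(S')),$$
and fix the states $(a,0)$ of inactive blocks. This is well defined because the code determines $S$. It is injective because $a'$ determines the block, $\operatorname{code}(S')$ determines $S'$, and the support of $S'$ determines $S$ and hence $a$.

4. *Erase.* Apply Lemma 3 with $-\alpha$. Each node is now in state $(a',0)$, where $a'=a$ in inactive blocks. Residues have not changed.

5. *Expand.* In an active run $g$, give each of the first $K_g$ addresses the weight $w_a=b_g/(NK_g)$. In an inactive run, give the address of cell $s$ the weight $e_s/N$. All other weights are zero, so the weights sum to one. Let $W_a$ be the total weight of the addresses below $a$, and let $\Phi$ be the standard normal distribution function. For $w_a>0$ and $\zeta,\zeta'\in[N^{-10},1-N^{-10}]$, map the two coordinates by
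$$a+\zeta/2\mapsto\Phi^{-1}(W_a+w_a\zeta),\qquad \zeta'/2\mapsto\Phi^{-1}(\zeta').$$
Interpolate affinely between these ranges. Beyond the outermost ones use slope $4^{-D'}$, where $D'$ is the number of layers in stages 1–4.

**Depth.** On the bounded intervals, the one-dimensional density lies between $e^{-Cm^2}$ and $C$. The numbers $\eta$ and $N^{-10}$ and all positive weights are at least $e^{-Cm^2}$. In stage 5, the arguments of $\Phi^{-1}$ therefore stay $e^{-Cm^2}$ away from 0 and 1, and its values are at most $Cm$ in size.

It follows that all slopes in stages 1 and 5 lie in $[e^{-Cm^2},e^{Cm^2}]$, apart from $4^{-D'}$. By Lemmas 2 and 3, the flow has $8\ell$ exponentials and $O(\ell+\beta)$ layers.

**Likelihood of good configurations.** Near almost every good configuration, all changes of state are fixed translations. The map $x\mapsto(\zeta,\zeta')$ on cell $s$ has Jacobian determinant $\bar p(x)/\bar p(s)$. Stage 5, together with the base density, contributes a factor $w_{a'}$. If $s_i$ is the cell of node $i$, then

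$$q(X)=\prod_i w_{a_i'}\,\frac{\bar p(x_i)}{\bar p(s_i)}.$$

Hence $\log(q/\bar p^{\otimes N})$ agrees on good configurations with

$$Y=\sum_{g\text{ active}}\ \sum_{s\subset R_g}S_s\log\frac{b_g}{K_ge_s},$$

which is defined for all $X$. Lemma 5(b) gives

$$\mathbb EY\ge\sum_{g\text{ active}}(\gamma_g-C\omega b_g).$$

The active blocks have the largest $\gamma_g$, and $b_g\le5m^2\le5N/G$. Lemma 4 therefore yields

$$\mathbb EY\ge\frac\ell G\big(\Gamma_N-C\omega N\big).$$

**Other configurations.** Fix a good configuration $X_0$. Stages 1–4 together are $4^{D'}$-Lipschitz in $\|\cdot\|$, and they send $X_0$ into the ranges specified in stage 5. The outer slope in stage 5 was chosen so that

$$\|F(X)\|\le Cm+C\|X-X_0\|\quad\text{for all }X.$$

The depth is at most $N^2$, so $\log|\det\mathrm DF|\ge-CN^3$. Also $\log\bar p^{\otimes N}\le CN$, $\;|Y|\le CN^2$ and $\mathbb E\|X-X_0\|^4\le CN^2$.

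The negative part of $\log(q/\bar p^{\otimes N})-Y$ therefore has $L^2(p)$ norm at most $CN^3$. It vanishes almost everywhere on good configurations. By Cauchy–Schwarz, its expectation is at most $CN^3(5N^{-9})^{1/2}\le1$. Thus $\operatorname{gain}(q)\ge\mathbb EY-1$. $\square$

### 4.4 Proofs of the Main Results

*Proof of Theorem 1.* The upper bound follows from (2) and $\operatorname{gain}(q)\le\Gamma_N\le N$.

For the lower bound, fix $\eta$ so small that $C\omega\le c_0/2$ in Theorem 4. For a large constant $C'$, take

$$m=\min\Big\{n,\Big\lfloor\sqrt{D/(C'\log(1/\eta))}\Big\rfloor\Big\},\qquad\ell=\min\{G,\lfloor L/C'\rfloor\}.\tag{5}$$

The hypotheses ensure that (3) holds and $\ell\ge1$. Since $L\le D$, the flow lies in $\mathcal F(L,D)$. Its gain is at least $c_0N\ell/(2G)-1$.

If $\ell=G$, this is of order $N$. Otherwise $G>1$, so $m<n$ and $N\ell/G\ge\ell m^2\ge cLD$. $\square$

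*Proof of Theorem 2.* Choose $\eta$ of order $\varepsilon/\log(1/\varepsilon)$ with $C\omega\le\varepsilon/2$, and use (5). Since $\eta^{-2}\log(1/\eta)\le C\varepsilon^{-3}$, condition (3) holds. Moreover

$$G\le\max\{1,\,CN\log(1/\varepsilon)/D\}\le L/C',$$

so $\ell=G$. Theorem 4 gives $\mathrm{KL}(p\,\|\,q)\le\varepsilon N/2+1\le\varepsilon N$. $\square$

*Proof of Corollary 1.* For sufficiency, apply Theorem 2 with $L=D$ of order $\sqrt{N\log(1/\varepsilon)}$. The other claims follow from (2) with $L=D$, and Lemma 1. $\square$

## 5 Flows with Message Passing

The couplings in the experiments of Hoogeboom et al. also pass messages along edges, so Theorem 1 does not apply to those models. We give two results for that setting. The first shows that pairwise messages reduce the required depth exponentially.

**Theorem 5**: Allow couplings $v_i\mapsto v_i+\frac1N\sum_j\psi(u_i,u_j)$ with 1-Lipschitz $\psi$. Let $0<\varepsilon<\frac12$, $N\ge C$ and $N\ge C\varepsilon^{-3}\log N$. Then a flow with two such couplings and $O(\varepsilon^{-3}\log N)$ node-wise layers achieves $\mathrm{KL}(p\,\|\,q)\le\varepsilon N$.

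*Proof.* In Lemma 3, replace everything between the two scalings by one coupling with

$$\psi(u,u')=\sum_g\chi_g(u)\phi_g(u').$$

It has the same effect. At most two of the $\chi_g$ are nonzero at any point, so both partial derivatives of $\psi$ are at most $\frac12$ in size. The coupling has determinant 1 and is 4-Lipschitz in $\|\cdot\|$.

The proof of Theorem 4 therefore applies with all blocks active and depth $O(m^2\log(1/\eta))$. Take $\eta$ as in Theorem 2 and the least $m$ allowed by (3). $\square$

The second result concerns exponentials that are added to such a flow.

**Theorem 6**: Let the sites be arbitrary. Let $F$ be a composition of $D$ permutation equivariant diffeomorphisms, some of which are exponentials. Suppose that, in the Euclidean norm, each layer is $\lambda$-Lipschitz and has a $\lambda\sqrt N$-Lipschitz log-determinant. Suppose also that $\mathbb E_p|F(X)|^2\le\lambda N$. Then the exponentials can be replaced by node-wise affine maps at a loss of $O(\sqrt N)$ in expected log-likelihood. The implied constant depends only on $D$, $\lambda$ and $\sigma$.

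*Proof.* Let $\bar x$ be the mean of the input to one of the exponentials. By equivariance it is a function of $(y_1,\dots,y_N)$, with Lipschitz constant $O(N^{-1/2})$. The Gaussian Poincaré inequality gives $\mathbb E|\bar x-\mathbb E\bar x|^2=O(1/N)$.

Replace (1) by $x_i\mapsto x_iA+(\mathbb E\bar x)(B-A)$. On the original input, this changes the output by $O(1)$ in root mean square Euclidean norm. By induction over layers, all activations of the two flows differ by $O(1)$ in the same sense.

The log-determinant of a replaced layer changes by $|\log\det B-\log\det A|\le4$. Every other log-determinant changes by $O(\sqrt N)$ in expectation. So does $\frac12|F(X)|^2$, by Cauchy–Schwarz. $\square$

## 6 Related Work

Flows for sets and graphs include graph normalizing flows (Liu et al., 2019), set couplings and sorted scans (Bender et al., 2020), and equivariant continuous flows (Biloš and Günnemann, 2021). Koehler et al. (2021) prove depth lower bounds for Lipschitz flows with a bounded number of parameters per layer. Theorem 3 also uses a covering argument, but it covers pooled activations and leaves the number of parameters free.

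For Deep Sets (Zaheer et al., 2017), lower bounds on the pooled dimension are due to Wagstaff et al. (2019), Zweig and Bruna (2022) and Syed et al. (2026). These concern the representation of functions through one pooling step. Zweig and Bruna point to stacked equivariant layers as a natural extension. We treat stacked layers in a different setting, with likelihood as the criterion and Lipschitz bounds in place of analyticity. Digit encodings for permutation invariant networks also appear in arXiv:2612.30403. We know of no earlier matching likelihood bounds for these flows.

Han and Niles-Weed (2024) bound the divergence between a permutation mixture and its i.i.d. counterpart, using the same permanent formula for $\Psi$. For suitable fixed families of components, their bounds do not depend on $N$. Our components spread out as $N$ grows, and the divergence is linear in $N$.

Several ingredients of our proofs are known:

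- The constant of one nat per node, and the union bound behind Theorem 3, parallel the space bound for minimal perfect hashing (Mehlhorn, 1982; Fredman and Komlós, 1984).
- Property (a) of $\Psi$ is the argument behind the $k$-sample e-variables of Turner et al. (2024).
- Reading many digits through depth goes back to Bartlett et al. (1998). Vardi et al. (2022) balance the number of groups against their size to obtain a square-root law for memorization.
- Rearranging small cubes with couplings appears in Teshima et al. (2020), and erasing by reverse computation is due to Bennett (1973).
- Our histogram code is a random version of the sets with distinct sums of Bose and Chowla (1962). Lemma 5 uses the blowing-up idea of Ahlswede et al. (1976).

## 7 Comparison with Reported Experiments

We ran no experiments, but the reported numbers can be placed on our scale. For unit-variance components with negligible overlap, the entropy per node is $\log(2\pi e)+\frac1N\log N!$. The best i.i.d. model achieves $\log(2\pi e)+\log N$. The first formula reproduces both entropies that Hoogeboom et al. report for these datasets.

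| Nats per node | MoG-4 | MoG-9 | MoG-16 |
|---|---|---|---|
| Entropy (formula) | 3.63 | 4.26 | 4.75 |
| Best i.i.d. model (formula) | 4.22 | 5.04 | 5.61 |
| Graph normalizing flow (reported) | 3.69 | 4.60 | 5.38 |
| With exponentials (reported) | 3.68 | 4.52 | 5.26 |

The reported benefit of the exponentials rises from 0.01 to 0.12. Theorem 6 says nothing about such small $N$. It does show that, under its assumptions, the benefit per node must eventually tend to zero.

## 8 Conclusion

On Gaussian grid mixtures, $L$ graph convolution exponentials in a flow of depth $D$ with uniformly bi-Lipschitz node-wise layers are worth $\Theta(\min\{LD,N\})$ nats, once $L\gtrsim1$ and $D\gtrsim\log N$. The resulting depth threshold is $\Theta(\sqrt N)$, whereas pairwise messages need depth $O(\log N)$. Our construction uses lookups that can have exponentially many pieces in $D$. It remains open whether node-wise networks of bounded size attain the same law.

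## Broader Impact

This work is theoretical. It may help in choosing between pooling and message passing for models of point sets. We see no direct risk of misuse.

## A Details for Permutation Mixtures

Throughout, $J$ is a uniform site index and $x\sim p_J$. We use $N^Ne^{-N}\le N!\le e\sqrt N\,N^Ne^{-N}$, and $\Pr(|y_j-\mu_j|\ge d)=e^{-d^2/2\sigma^2}$.

### A.1 Block Estimates

The estimates up to (6) hold for every $m\le n$ above a constant, without (3).

Let $A_g=\{j:y_j\in R_g\}$, and let $d_j$ be the distance from $\mu_j$ to the boundary of $R_g$. The nearest boundary point lies in $[\frac12,n+\frac12]^2$. There the boundary consists of at most four segments of length below $2m$. Hence

$$\sum_je^{-d_j^2/4\sigma^2}\le Cm.$$

The point $y_j$ lies on the other side of this boundary from $\mu_j$ with probability at most $e^{-d_j^2/2\sigma^2}$. A Bernoulli($t$) variable has entropy at most $2\sqrt{t(1-t)}$. Summing over $j$ shows that $b_g$ is within $Cm$ of the number of sites in $R_g$, and that

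$$m^2/2\le b_g\le5m^2,\qquad\operatorname{Var}|A_g|\le Cm,\qquad H(A_g)\le Cm.\tag{6}$$

Now assume (3). Since $\sum_jp_j\le C$, bounded cells have $e_s\le C\eta^2$. The unbounded cells have total $\bar p$-mass at most $N^{-20}$, so they satisfy the same bound. Every cell contains a square of side $\eta\ge1/m$ within distance $Cm$ of a site, so $e_s\ge e^{-Cm^2}$. This proves (4).

Independence of the $y_j$ also gives

$$\mathbb E\binom{S_s}{2}\le e_s^2/2\le C\eta^2e_s.\tag{7}$$

### A.2 Proof of Lemma 1

The bound $\Gamma_N\le N$ is property (b) of $\Psi$.

The quantity $\Gamma_N$ is the sum of the marginal differential entropies minus the joint one. Given $\pi$, the nodes are independent, so

$$\Gamma_N=N\,I(J;x)-I(\pi;X).\tag{8}$$

Let $\kappa(\sigma)$ be the entropy of a $\mathcal N(0,\sigma^2I)$ vector rounded to $\mathbb Z^2$. It tends to zero with $\sigma$. The point $x$ and its rounded noise determine $J$, so $I(J;x)\ge\log N-\kappa(\sigma)$. Together with $I(\pi;X)\le\log N!$, this gives the first lower bound.

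For the second, use blocks of a constant side $m$, and let $k_g=|A_g|$. Under $\bar p^{\otimes N}$ the vector $(k_g)$ is multinomial. Equivalently, it consists of independent Poisson($b_g$) variables conditioned on having sum $N$. Every Poisson($b$) probability is at most $b^{-1/2}$, and the conditioning event has probability at least $1/(e\sqrt N)$. So each value of $(k_g)$ has probability at most $e\sqrt N\prod_gb_g^{-1/2}$.

By data processing and subadditivity of entropy,

$$\Gamma_N\ge\sum_g\Big(\tfrac12\log b_g-H(k_g)\Big)-\log(e\sqrt N).$$

An integer variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$. By (6), each summand is at least $\frac12\log(m/C)$, which exceeds 1 for a large constant $m$. There are at least $N/(4m^2)$ summands. $\square$

### A.3 Proof of Lemma 4

**Quantization.** Let $[x]$ be the cell of $x$, let $[X]=([x_i])_i$, and put $\Gamma'=N\,H([x])-H([X])$. As in (8), $\Gamma'=N\,I(J;[x])-I(\pi;[X])$. Data processing gives

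$$\Gamma_N-\Gamma'\le N\,I(J;x\mid[x]).$$

On a bounded cell, the conditional mutual information is at most the average divergence of the conditioned $p_J$ from the uniform law on the cell. That divergence is at most the oscillation of $\log p_J$ on the cell. For any $x$ in the cell, the oscillation is at most

$$\sqrt2\eta\,\big(|x-\mu_J|+\sqrt2\eta\big)/\sigma^2.$$

Unbounded cells contribute at most $N^{-20}\log N$ in total. Hence $\Gamma_N\le\Gamma'+C\eta N$.

**Histograms.** Let $S$ be the full histogram. By exchangeability,

$$H([X])=H(S)+\log N!-\sum_s\mathbb E\log S_s!.$$

Also $N\,H([x])=N\log N-\sum_se_s\log e_s$. Since $\log k!\le\binom k2$, estimate (7) yields

$$\Gamma'\le N-\sum_se_s\log e_s-H(S)+C\eta^2N.$$

**Blocks.** Given all the sets $A_g$, the histograms $S^g$ are independent, and the law of $S^g$ depends only on $A_g$. By (6),

$$H(S)\ge\sum_gH(S^g\mid A_g)\ge\sum_gH_g-CmG\ge\sum_gH_g-CN/m.$$

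Finally $1/m\le\eta$ and $\sum_gb_g=N$. Combining the three estimates proves the lemma. $\square$

### A.4 Proof of Lemma 5

Write $b=b_g$, and let $t(S)$ be the number of occupied cells of a histogram $S$.

**Size of the entropy.** A union bound over the points that occupy the cells gives $\Pr(S^g=S)\le\prod_se_s^{S_s}$. With (4), this implies $H_g\ge b\log(1/(C\eta^2))$.

A nonnegative integer variable with mean $a$ has entropy at most $a+a\log(1+1/a)$. Summing over the at most $25m^2/\eta^2$ cells and using concavity gives $H_g\le b\log(C/\eta^2)$. Thus

$$c\eta^{-2}\le e^{H_g/b}\le C\eta^{-2}.\tag{9}$$

**A typical set.** Let $\mathcal A^0$ contain the histograms of probability at least $e^{-H_g-1}$. Then $|\mathcal A^0|\le e^{H_g+1}$. By Markov's inequality, $\Pr(S^g\in\mathcal A^0)\ge1/(H_g+1)$.

Let $\tilde S$ count only those points whose sites are within distance $m$ of $R_g$. It depends on at most $25m^2$ independent points, and $\Pr(\tilde S\ne S^g)\le N^{-19}$. In particular, $\Pr(\tilde S\in\mathcal A^0)\ge N^{-3}$.

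McDiarmid's inequality (1989) concerns a function of $k$ independent variables that changes by at most $d$ when one variable changes. Such a function deviates from its mean by at least $r$ with probability at most $2e^{-2r^2/(kd^2)}$. We apply it with $d=2$ and $r=\eta m^2/2$, for which this probability is at most $N^{-20}$, to three functions of $\tilde S$:

- Its $\ell_1$ distance to $\mathcal A^0$. This vanishes with probability at least $N^{-3}$, so its mean is below $r$.
- Its number of points. The mean is within $N^{-18}$ of $b$.
- Its number of occupied cells. The mean is within $C\eta^2b$ of $b$, by (7).

Let $\mathcal A_g$ consist of the histograms within $\ell_1$ distance $\eta m^2$ of $\mathcal A^0$ whose numbers of points and occupied cells are both within $C\eta b$ of $b$. Then (a) holds. For small $\eta_0$, each member has at most $2b\le10m^2$ points.

An $\ell_1$ ball of integer radius $k$ in $\mathbb Z^d$ has at most $\binom{2d+k}{k}\le(e(2d+k)/k)^k$ elements. Taking $d\le25m^2/\eta^2$ and $k=\lceil\eta m^2\rceil$ gives

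$$\log|\mathcal A_g|\le H_g+C\omega b.\tag{10}$$

**The number of new cells.** Let $t_+=(1+C\eta)b$ be the upper bound on $t(S)$ in $\mathcal A_g$. For a large constant $C_2$, set

$$K_g=\Big\lceil t_+\big(1+e^{H_g/b-1+C_2\omega}\big)\Big\rceil.$$

By (9), $K_g\le Cm^2/\eta^2$ and (b) holds.

Let $t=t(S)$ for some $S\in\mathcal A_g$. Then

$$\log\binom{K_g}{t}\ge t\log\frac{e(K_g-t)}{t}-\log(e\sqrt t)\ge t\Big(\frac{H_g}{b}+C_2\omega\Big)-\log(e\sqrt t).$$

Here $t\ge(1-C\eta)b$, and $H_g/b\le C\log(1/\eta)$ by (9). Also $\log(e\sqrt t)\le C\eta b$, because $m\ge1/\eta$. The right-hand side is therefore at least $H_g+(C_2/2-C)\omega b$.

For large $C_2$, this exceeds the bound in (10). So for each value of $t$ there are at least $|\mathcal A_g|$ subsets of size $t$, which proves (c). $\square$
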